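# Divergent Gradient Flows of SAD Neural Networks: A Short Proof via the Pigeonhole Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kranz, Gallon, Dereich and Jentzen studied neural networks with a sublinear, analytic and definable activation, trained on a nonlinear polynomial. They showed that every gradient flow reaching a small enough loss escapes to infinity while its loss tends to zero. This note gives a short proof of their theorem under slightly weaker hypotheses. Comparing several trajectories at a common time replaces both the Kurdyka–Łojasiewicz inequality and the finiteness theorem for generalized critical values. A single change of basis replaces the inductive approximation of polynomials and lowers the required width for vector-valued targets. Only textbook facts about o-minimal structures are used.

## 1 Introduction

The loss of a neural network can tend to zero while its parameters leave every bounded set. Kranz, Gallon, Dereich and Jentzen [KGDJ25, Corollary 3.6] proved that this happens for nonlinear polynomial targets, generic data and good initializations. Their theorem covers the logistic, hyperbolic tangent, softplus and GELU activations. Its proof first classifies all gradient trajectories and relies on theorems of Kurdyka [Kur98] and D'Acunto [DAc00]. This suggests a question:

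> How much of the theory of definable gradient flows does divergence require?

### 1.1 Contributions

We prove the full theorem (Corollary 3.5) without classifying trajectories.

| Step | Proof in [KGDJ25] | Proof here |
|---|---|---|
| A small loss tends to zero | Dichotomy for trajectories and D'Acunto's theorem | One chain rule estimate and the pigeonhole principle |
| The parameters diverge | The dichotomy, via the Kurdyka–Łojasiewicz inequality | Fatou's lemma |
| The loss is positive | Derivative bounds, induction on depth, dimension count | Linear growth and the same dimension count |
| The infimum is zero | Vandermonde determinant, induction on degree, Arzelà–Ascoli theorem | One change of basis and two rescalings |

The main new step is the **comparison of trajectories**. Each trajectory stays within distance $O(\sqrt t)$ of the origin. If there were too many different limiting losses, the combined speed of finitely many trajectories would be at least a constant times $1/\sqrt t$. This is impossible, because the speeds are square integrable.

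The argument needs no continuity of the gradient and no uniqueness of the flow. For a target $\mathbb R^m\to\mathbb R^r$ of degree $n$, put $w=\binom{n+m}{m}-m$. Our construction needs a layer of width $w+r-1$, where [KGDJ25] needs $rw$.

Section 2 gives the background and the threshold theorem. Section 3 treats polynomial targets, and Section 4 concludes. Appendices A–C contain the proofs. Appendix D is a separate example.

### 1.2 Related work

The closest work is [KGDJ25], whose setting and overall plan we keep. The dimension count in Appendix B is taken from that paper, which credits it to Vermeulen and Vicaria. Sontag [Son02] used a similar count earlier. The $O(\sqrt t)$ bound is standard and is applied to single trajectories in [GJL22, KGDJ25]. The link between unattained infima and diverging parameters appears in [PRV21, GJL22].

Lemma A.1 is a simple quantitative Sard estimate of the kind introduced by Yomdin [Yom83]; see [VV15] for a close relative. Its proof, given in full, borrows from [Kur98, DK06] the idea of following a definable curve through points of small gradient. For $C^1$ functions, Theorem 2.4 is already implicit in [KGDJ25]. What we contribute is its direct proof.

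Extracting polynomials from the Taylor expansion of an activation is classical [Pin99, RT18]. So is simulating identity neurons by rescaling [KL20].

More recent work proves finite spherical length and non-oscillation for definable gradient trajectories [DJK26a, DJK26b], and divergence criteria for other regression models [Lau26]. None of these results is used here.

### 1.3 Limitations and outlook

As in [KGDJ25], the threshold is not explicit, and stochastic gradient descent is not treated.

The divergence theorem is proved for all data distributions allowed in [KGDJ25]. The companion claim that the loss has infimum zero [KGDJ25, Theorem 3.5] needs an integrability condition when the support is unbounded. We prove it under such a condition, which is automatic for finite datasets and compact support. Appendix D shows that the claim can fail otherwise.

## 2 A threshold for definable gradient flows

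This section states our first result, which concerns arbitrary nonnegative definable functions.

**Definition 2.1 (O-minimal structure).** An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^p$, called *definable*, with the following properties. It contains the semialgebraic sets and is closed under Boolean operations, products and coordinate projections. Its members in $\mathbb R$ are finite unions of points and intervals. A map is *definable* if its graph is.

We fix one such structure for all functions involved, as [KGDJ25] does implicitly when composing them. Sets described by first-order formulas in definable objects are definable. In particular, so are the set where a definable function is differentiable and its gradient on that set.

We use four textbook facts [vdD98, Chapters 3, 4, 6 and 7]. Let $X\subseteq\mathbb R^p\times\mathbb R^d$ be definable, with fibers $X_a\subseteq\mathbb R^d$.

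- **(O1) Choice.** There is a definable map selecting a point from each nonempty $X_a$.
- **(O2) Monotonicity.** Let $g\colon V\to\mathbb R$ be definable, with $V\subseteq\mathbb R$. Apart from finitely many points, $V$ is a finite union of open intervals on each of which $g$ is $C^1$ and $\operatorname{sign}g'\in\{-1,0,1\}$ is constant.
- **(O3) Uniform finiteness.** The number of connected components of $X_a$ is bounded independently of $a$.
- **(O4) Dimension.** The dimension of definable sets is additive on products, does not increase under projection or closure, and satisfies $\dim X\le p+\max_a\dim X_a$. For a definable subset of $\mathbb R^d$, having dimension less than $d$, having empty interior and being Lebesgue null are equivalent.

**Definition 2.2 (Neural networks).** An *architecture* $\mathcal A=(d_0,\dots,d_k,\psi)$ consists of layer widths and an activation $\psi\colon\mathbb R\to\mathbb R$. Its *responses* are the maps
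$$\mathcal N_\theta=A_k\circ\psi\circ A_{k-1}\circ\dots\circ\psi\circ A_1,$$
where each $A_i\colon\mathbb R^{d_{i-1}}\to\mathbb R^{d_i}$ is affine and $\psi$ acts coordinatewise. The vector $\theta\in\mathbb R^d$ lists the coefficients of the $A_i$. We write $m=d_0$ and $r=d_k$.

**Definition 2.3 (Gradient flow).** A *gradient flow* of $\mathcal L\colon\mathbb R^d\to[0,\infty)$ is a $C^1$ curve $\Theta\colon[0,\infty)\to\mathbb R^d$ such that, for every $t$, the function $\mathcal L$ is differentiable at $\Theta(t)$ and $\Theta'(t)=-\nabla\mathcal L(\Theta(t))$.

The chain rule gives $(\mathcal L\circ\Theta)'=-\|\Theta'\|^2$. Hence $\mathcal L(\Theta(t))$ decreases to a limit, the *limiting loss*. Integration and the Cauchy–Schwarz inequality give
$$\int_0^\infty\|\Theta'\|^2\,dt\le\mathcal L(\Theta(0)),\qquad \|\Theta(t)\|\le\|\Theta(0)\|+\sqrt{t\,\mathcal L(\Theta(0))}.\tag{1}$$

**Theorem 2.4 (Threshold for gradient flows).** *The gradient flows of a definable function $\mathcal L\colon\mathbb R^d\to[0,\infty)$ have only finitely many limiting losses. Consequently, there is $\varepsilon>0$ such that every gradient flow with $\mathcal L(\Theta(t_0))<\varepsilon$ for some $t_0$ has limiting loss zero.*

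*Proof.* See Appendix A. ∎

Applied to $\mathcal L-\inf\mathcal L$, this also gives the threshold in [KGDJ25, Theorem 2.8(v)].

## 3 Divergence for polynomial target functions

We now apply the threshold to neural networks. The first two definitions follow [KGDJ25].

**Definition 3.1 (SAD activation).** A function $\psi\colon\mathbb R\to\mathbb R$ is *SAD* if it is analytic, definable and *sublinear*, meaning $\limsup_{|t|\to\infty}|\psi(t)/t|<\infty$.

**Definition 3.2 (Loss).** A *loss function* is a continuous map $\ell\colon\mathbb R^r\times\mathbb R^r\to[0,\infty)$ that vanishes exactly on the diagonal. For a polynomial target $f\colon\mathbb R^m\to\mathbb R^r$ and a probability measure $\mu$ on $\mathbb R^m$, the *expected loss* is
$$\mathcal L(\theta)=\int\ell(\mathcal N_\theta(x),f(x))\,d\mu(x).$$

For the rest of this section and in Appendices B and C, $f$ has degree $n\ge2$, and $\mathcal A$ is an architecture with $d$ parameters and a non-polynomial SAD activation.

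**Theorem 3.3 (Positivity of the loss).** *Let $N=d+1$. There is a dense open set $\mathcal D_N\subseteq(\mathbb R^m)^N$ with null complement such that $\mathcal L>0$ everywhere, for every loss function, whenever*

1. *$\mu=\frac1s\sum_{j=1}^s\delta_{x_j}$ with $s\ge N$ and $(x_1,\dots,x_N)\in\mathcal D_N$, or*
2. *$\mu$ has a Lebesgue density, or*
3. *$\mu$ is a convex combination of measures of these two types.*

*Proof.* See Appendix B. ∎

Put $q=\binom{n+m}{m}-m-1$. Call $\mathcal A$ *wide enough* if some hidden layer has width at least $q+r$, all earlier layers have width at least $m$, and all later layers have width at least $r$. The condition in [KGDJ25] has $r(q+1)\ge q+r$ in place of $q+r$, so it implies ours.

**Theorem 3.4 (Approximation of polynomials).** *If $\mathcal A$ is wide enough, then $f$ is a locally uniform limit of responses. Moreover, $\inf\mathcal L=0$ provided that*
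$$\int\max_{\|u\|\le C(1+\|x\|)^n}\ell(u,f(x))\,d\mu(x)<\infty\quad\text{for every }C>0.\tag{2}$$

*Proof.* See Appendix C. ∎

Condition (2) holds for every loss function if $\mu$ has compact support. It also holds for the squared error if $\mu$ has a finite moment of order $2n$.

We can now state the main result.

**Corollary 3.5 (Divergence).** *Let $\ell$ be a loss function and let $\mu$ be as in Theorem 3.3. Suppose that $\mathcal L$ is finite and definable. Then there is $\varepsilon>0$ such that every gradient flow with $\mathcal L(\Theta(t_0))<\varepsilon$ for some $t_0\ge0$ satisfies*
$$\lim_{t\to\infty}\mathcal L(\Theta(t))=0\qquad\text{and}\qquad\lim_{t\to\infty}\|\Theta(t)\|=\infty.$$
*If $\mathcal A$ is wide enough and (2) holds, then parameters with loss below $\varepsilon$ exist.*

*Proof.* Theorem 2.4 provides $\varepsilon$ and the first limit. If the second limit failed, there would be times $t_j\to\infty$ with $\Theta(t_j)$ converging to some $\theta$. Fatou's lemma would give $\mathcal L(\theta)\le\liminf_j\mathcal L(\Theta(t_j))=0$, contrary to Theorem 3.3. The last assertion follows from Theorem 3.4. ∎

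The first assertion contains [KGDJ25, Corollary 3.6]. There $\ell$ is definable, so for an empirical measure $\mathcal L$ is a finite sum of definable functions. For a density, that statement assumes that $\mathcal L$ is finite and definable. Both properties pass to convex combinations.

## 4 Conclusion

Divergence follows from two properties of the loss: it never vanishes, and its gradient flows have finitely many limiting losses. The first comes from a dimension count. The second comes from the energy bound (1) and the pigeonhole principle, and requires no knowledge of whether any trajectory converges.

# Appendix

## A Proof of Theorem 2.4

### Idea of proof

On a ball, the values taken at points of small gradient fill a few short intervals. The bound on the number of intervals does not depend on the ball. Given more trajectories than intervals, two of them must have nearly the same loss.

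**Lemma A.1.** *Let $\mathcal L\colon\mathbb R^d\to\mathbb R$ be definable. There is $M\in\mathbb N$ such that, for all $R,\delta\ge0$, the set*
$$V_{R,\delta}=\{\mathcal L(\theta)\mid \|\theta\|\le R,\ \mathcal L\text{ is differentiable at }\theta,\ \|\nabla\mathcal L(\theta)\|\le\delta\}$$
*is a union of at most $M$ intervals, possibly points, each of length at most $2dR\delta$.*

*Proof.* By (O1), choose for each $c\in V_{R,\delta}$ a point $\theta=\gamma(c)$ witnessing its membership, definably in $(R,\delta,c)$. Let $U_{R,\delta}$ be the open set of those $c$ near which $\gamma$ is defined and $C^1$, with each $\gamma_j'$ of constant sign. This condition is definable in $(R,\delta,c)$.

By (O2), the set $V_{R,\delta}\setminus U_{R,\delta}$ is finite. By (O3), its cardinality plus the number of components of $U_{R,\delta}$ has a bound $M$ independent of $R$ and $\delta$.

On a component $I$ of $U_{R,\delta}$, differentiating $c=\mathcal L(\gamma(c))$ gives
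$$1=\langle\nabla\mathcal L(\gamma(c)),\gamma'(c)\rangle\le\delta\sum_{j=1}^d|\gamma_j'(c)|.\tag{3}$$
Each $\gamma_j$ is monotone on $I$ with values in $[-R,R]$. Integrating (3) over $I$ therefore yields $|I|\le2dR\delta$. ∎

*Proof of Theorem 2.4.* Take $M$ from Lemma A.1, and suppose that gradient flows $\Theta_0,\dots,\Theta_M$ have pairwise distinct limiting losses. Put $\delta(t)=\max_i\|\Theta_i'(t)\|$. By (1), $\delta$ is square integrable, and there is $C>0$ with $\|\Theta_i(t)\|\le C\sqrt t$ for all $i$ and all $t\ge1$.

For $t\ge1$, the $M+1$ numbers $\mathcal L(\Theta_i(t))$ thus lie in $V_{C\sqrt t,\,\delta(t)}$. Two of them share an interval, so
$$\min_{i\ne j}|\mathcal L(\Theta_i(t))-\mathcal L(\Theta_j(t))|\le2dC\sqrt t\,\delta(t).$$
The left side has a positive limit. Hence $\delta(t)^2\ge c/t$ for some $c>0$ and all large $t$, contradicting square integrability.

There are therefore at most $M$ limiting losses. Choose $\varepsilon>0$ so that none lies in $(0,\varepsilon)$. Since the loss is nonincreasing along a flow, this $\varepsilon$ has the required property. ∎

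**Remark A.2 (The dichotomy).** Although we do not need it, the dichotomy in [KGDJ25, Theorem 2.8] follows from the same computation, by the argument of [Kur98, DK06]. Let $\mathcal L\ge0$ be definable and $C^1$, and fix a closed ball $B$. For $c\in\mathcal L(B)$, let $g(c)$ be the minimum of $\|\nabla\mathcal L\|$ on $B\cap\{\mathcal L=c\}$, and choose a minimizer $\gamma(c)$ definably.

By (O2) and (3) with $\delta=g(c)$, the integral $\int_{\mathcal L(B)}dc/g(c)$ is finite. Substituting $c=\mathcal L(\Theta(t))$ shows that it bounds the length of the part of a flow $\Theta$ inside $B$. As $B$ is arbitrary, $\Theta$ either converges or tends to infinity.

Finally, (1) gives $\liminf_{t\to\infty}(1+\|\Theta(t)\|)\|\nabla\mathcal L(\Theta(t))\|=0$. So the limit is a critical point in the first case, and the limiting loss is an asymptotic critical value in the second.

## B Proof of Theorem 3.3

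### Idea of proof

A response grows too slowly to equal $f$. By analyticity, fitting a data point then costs at least one dimension, and the parameters supply only $d$ dimensions.

*Proof of Theorem 3.3.* The activation and all affine maps satisfy a bound of the form $\|g(x)\|\le C(1+\|x\|)$. Such bounds are preserved under composition, so every response satisfies one. In contrast, $\|f(tv)\|$ grows like $t^n$ for any $v$ at which the top homogeneous part of $f$ is nonzero. Hence $\mathcal N_\theta\ne f$.

By the identity theorem, the definable set
$$Z_\theta=\{x\in\mathbb R^m\mid\mathcal N_\theta(x)=f(x)\}$$
has empty interior. By (O4), it is null and has dimension at most $m-1$, and
$$\dim\{(\theta,x_1,\dots,x_N)\mid x_1,\dots,x_N\in Z_\theta\}\le d+N(m-1)<Nm.$$
The projection of this set to $(\mathbb R^m)^N$ therefore has null closure. Let $\mathcal D_N$ be the complement of that closure, which is open and dense.

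Every tuple in $\mathcal D_N$ has an entry outside $Z_\theta$, and $Z_\theta$ is null. Thus $\mu(Z_\theta)<1$ for every $\theta$ and every $\mu$ in the statement. The integrand defining $\mathcal L(\theta)$ is positive outside $Z_\theta$, so $\mathcal L(\theta)>0$. ∎

## C Proof of Theorem 3.4

### Idea of proof

We represent $f$ exactly using an affine map and $q$ copies of the Taylor polynomial of $\psi$. At small scale, $\psi$ can replace both its Taylor polynomial and the identity function.

*Proof of Theorem 3.4.* No derivative of $\psi$ vanishes identically, so each has a discrete zero set. Choose $b$ with $\psi^{(j)}(b)\ne0$ for $1\le j\le n$. Replacing $\psi$ by $(\psi(b+\cdot)-\psi(b))/\psi'(b)$ does not change the set of responses. We may therefore assume $b=0$, $\psi(0)=0$ and $\psi'(0)=1$.

Let $T$ be the Taylor polynomial of $\psi$ of degree $n$ at $0$. Taylor's theorem for $|t|\le1$ and sublinearity for $|t|\ge1$ give
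$$|\psi(t)|\le C|t|,\qquad|\psi(t)-T(t)|\le C|t|^n\min(1,|t|)\qquad(t\in\mathbb R).\tag{4}$$

**Step 1: A change of basis.** For $a\in\mathbb R^m$,
$$T(\langle a,x\rangle)=\sum_{1\le|\alpha|\le n}\frac{\psi^{(|\alpha|)}(0)}{\alpha!}\,a^\alpha x^\alpha.$$
If a linear functional annihilates these polynomials in $x$ for all $a$, comparing coefficients of $a^\alpha$ shows that it annihilates every $x^\alpha$ in the sum. Their span thus contains all these monomials. So we can choose $a_1,\dots,a_q$ such that the $T(\langle a_j,x\rangle)$ form a basis of the $q$-dimensional space of polynomials of degree at most $n$ modulo affine ones.

For $0<h\le1$, expand each component of $f(x/h)$ in this basis and then substitute $hx$ for $x$. This gives
$$f(x)=B_h(x)+\sum_{j=1}^qc_j(h)\,T(h\langle a_j,x\rangle),$$
with $B_h\colon\mathbb R^m\to\mathbb R^r$ affine and $c_j(h)\in\mathbb R^r$ of size $O(h^{-n})$. Define $g_h$ by the same formula with $\psi$ in place of $T$. By (4),
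$$\|g_h(x)-f(x)\|\le C'\|x\|^n\min(1,h\|x\|),\tag{5}$$
where $C'$ is independent of $h$ and $x$.

**Step 2: Identity neurons.** The architecture computes $g_h$ if some neurons may use the identity as their activation. The layers before the wide one copy $x$. The wide layer computes the $q$ numbers $\psi(h\langle a_j,x\rangle)$ and the $r$ coordinates of $B_h(x)$. The later layers form and copy $g_h(x)$. Unused neurons receive zero weights.

Now replace each identity activation by $t\mapsto\psi(\eta t)/\eta$ with $\eta>0$. Absorbing the scalings into the weights gives a response $g_{h,\eta}$ of $\mathcal A$. The function
$$\psi(\eta t)/\eta=t\int_0^1\psi'(s\eta t)\,ds$$
extends continuously in $(\eta,t)$ to $\eta=0$, with value $t$. Hence $g_{h,\eta}\to g_h$ locally uniformly as $\eta\to0$. Together with (5), this proves the first assertion.

By (4), $|\psi(\eta t)/\eta|\le C|t|$, so $\|g_{h,\eta}(x)\|\le C_h(1+\|x\|)$ uniformly in $\eta$. By (5), $\|g_h(x)\|\le C''(1+\|x\|)^n$ uniformly in $h$. Under (2), two applications of dominated convergence give
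$$\lim_{h\to0}\lim_{\eta\to0}\int\ell(g_{h,\eta},f)\,d\mu=\lim_{h\to0}\int\ell(g_h,f)\,d\mu=0.\qquad∎$$

## D An example with positive infimum

This example is not used in the proofs above. It shows that condition (2) cannot be omitted from Theorem 3.4, even if $\mathcal L$ is finite and definable. Take $m=r=1$, any architecture with a hidden layer, and
$$f(x)=x^2,\quad\psi(t)=\frac1{1+t^2},\quad\ell(u,y)=(u-y)^2(1+u^2),\quad d\mu=\frac{\kappa\,dx}{1+x^6},$$
where $\kappa$ normalizes $\mu$. Every response is a bounded rational function, with degree bounded in terms of the architecture. In particular, $\mathcal L$ is finite. An everywhere finite parametric integral of a semialgebraic function is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [CM11], so $\mathcal L$ is definable there.

Suppose that $\mathcal L(\theta_j)\to0$. Put
$$G_{j,\lambda}(x)=\lambda^{-2}\mathcal N_{\theta_j}(\lambda x),\qquad\Phi(G)=\int_1^2\min(1,|G|)\,dx.$$
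Since $\mathcal N_{\theta_j}\to x^2$ in $L^2[1,2]$, we have $\Phi(G_{j,1})\to1$. For fixed $j$, boundedness gives $\Phi(G_{j,\lambda})\to0$ as $\lambda\to\infty$. By continuity, for large $j$ there is $\lambda_j\ge1$ such that $G_j=G_{j,\lambda_j}$ has $\Phi(G_j)=\frac12$. Restricting the loss integral to $[\lambda_j,2\lambda_j]$ yields
$$\int_1^2G_j^2(G_j-x^2)^2\,dx\le\frac{65}{\kappa\lambda_j^3}\,\mathcal L(\theta_j)\longrightarrow0.\tag{6}$$

Write $G_j=P_j/Q_j$ with polynomials of bounded degree whose joint coefficient vector has norm one. Along a subsequence, $(P_j,Q_j)\to(P,Q)\ne(0,0)$. If $Q=0$, then $|G_j|\to\infty$ almost everywhere, which contradicts (6) by Fatou's lemma.

Otherwise $G_j\to G=P/Q$ almost everywhere, and Fatou's lemma gives $G(G-x^2)=0$. Since $G$ is rational, $G=0$ or $G=x^2$, so $\Phi(G)\in\{0,1\}$. But dominated convergence gives $\Phi(G)=\frac12$. This contradiction proves $\inf\mathcal L>0$.
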